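# Robustness Aligns Gradients: Sharp Objective Consistency for Non-Smooth Models in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled adversarial training replaces the gradient of a large backbone by that of a small auxiliary model, on the premise that robust models have similar gradients. The existing justification assumes smooth models and shows only that both gradients are small. We prove that adversarial risk itself forces gradients to align, for arbitrary locally Lipschitz models, at any fixed radius and in every norm. If two models are within $\Delta$ of the optimal adversarial risk in a convex class, their gradient inconsistency is $O(d\Delta)$ on most examples in dimension $d$. All such models align with one attack, which depends only on the learning problem. The data need only a regular density, and noise as large as the attack supplies one for every distribution. The rate $d\Delta$ is optimal for $\ell_2$ and $\ell_\infty$, and no such result holds for standard training. The proof rests on a new inequality, with a sharp constant, between the value of a transferred attack and its direction.

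## 1 Introduction

Adversarial training (AT) is the standard route to robust models (Madry et al., 2018), but its memory cost puts it beyond many edge devices. Decoupled learning lowers this cost by cutting the network into modules and training each through a small auxiliary model (Belilovsky et al., 2020). The price is *objective inconsistency*: the auxiliary model and the backbone send different gradients to the module.

In their work on FADE, Tang et al. (2022) proposed that robustness reduces this inconsistency. FedProphet relies on the same principle (Tang et al., 2025). The principle matters beyond decoupled learning, because robust networks are observed to have meaningful gradients (Tsipras et al., 2019) and to resemble each other across architectures (Jones et al., 2022).

The available proof has two gaps. Lemma 3.4 of Tang et al. (2022) takes two losses that are $\beta$- and $\beta'$-smooth and that rise by at most $c$ and $c'$ on a sufficiently large ball. It bounds their gradient difference by $\sqrt{2(c+c')(\beta+\beta')}$. First, ReLU networks have no finite $\beta$. Second, the hypotheses bound the first gradient by $c/\tau+\beta\tau/2$ for every admissible radius $\tau$, and likewise the second. Optimizing $\tau$ gives the same bound for the *sum* of the two norms, so the lemma allows the gradients to point in opposite directions.

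Alignment without smoothness may look impossible, since a small ripple barely changes a loss and can change its gradient arbitrarily. In this paper, we show that the inner maximization of AT limits what such ripples can do. Our contributions are as follows.

1. We prove a transfer inequality. If an optimal attack on one model nearly maximizes the loss of another, then it is aligned with the adversarial gradient of the other. No smoothness or Lipschitz constant enters the bound.
2. We deduce that two models have aligned gradients unless averaging them lowers their mean adversarial risk. All near-optimal models in a convex class align with a single attack.
3. We bound the objective inconsistency of decoupled AT by a measurable gap between adversarial risks.
4. We show that the constant in the transfer inequality and the rate $d\Delta$ cannot be improved.

## 2 Preliminary

**Adversarial Training (AT).** Let $(Z,Y)$ be a random example, where $Z\in\mathbb R^d$ is an input or a hidden feature and $Y$ takes finitely many values. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and let $\mathbb B=\{\delta:\|\delta\|\le\epsilon\}$ with $\epsilon>0$. Fix also a continuous convex penalty $\omega:\mathbb B\to[0,\infty)$ with $\omega(0)=0$.

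A *loss surface* is a function $h(z,y)$ that is locally Lipschitz in $z$. Its adversarial loss and adversarial gradient are

$$S_h(z,y)=\max_{\delta\in\mathbb B}\,[h(z+\delta,y)-\omega(\delta)],\qquad G_h=\nabla_zS_h .$$

The main case is the *hard ball* $\omega\equiv0$, which is ordinary AT. A quadratic $\omega$ gives the objective of Sinha et al. (2018). Since $S_h$ is locally Lipschitz, $G_h$ exists almost everywhere. It equals $\nabla h(z+\delta,y)$ at every maximizer where $h$ is differentiable, so it is the signal that AT propagates backward.

A *model* is a locally Lipschitz map $f:\mathbb R^d\to\mathbb R^k$, such as a ReLU network. The task loss $\ell(\cdot,y):\mathbb R^k\to[0,\infty)$ is convex. We set $h_f(z,y)=\ell(f(z),y)$ and abbreviate the subscript $h_f$ to $f$. The adversarial risk $R(f)=\mathbb E\,S_f(Z,Y)$ is assumed finite.

**Attacks and Alignment.** An *attack* is a random vector $\delta\in\mathbb B$ jointly distributed with $(Z,Y)$. We omit the argument $(Z,Y)$ when it is clear. Let $\omega^*(G)=\max_{\delta\in\mathbb B}[\langle G,\delta\rangle-\omega(\delta)]$, which is $\epsilon\|G\|_*$ for the hard ball.

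**Definition 2.1.** The *regret* and the *misalignment* of an attack $\delta$ on $h$ are

$$r_h(\delta)=S_h-h(Z+\delta,Y)+\omega(\delta),\qquad \Gamma_h(\delta)=\omega^*(G_h)-\langle G_h,\delta\rangle+\omega(\delta).$$

The attack is *optimal* for $h$ if $r_h(\delta)=0$ almost surely. The *inconsistency* of two models is

$$D(f,g)=\omega^*(G_f)+\omega^*(G_g)-2\,\omega^*\!\Big(\frac{G_f+G_g}{2}\Big).$$

All three quantities are nonnegative. By the definition of $\omega^*$,

$$D(f,g)\le\Gamma_f(\delta)+\Gamma_g(\delta)\quad\text{for every }\delta\in\mathbb B. \tag{1}$$

For the hard ball, $D=\epsilon(\|G_f\|_*+\|G_g\|_*-\|G_f+G_g\|_*)$ measures how much the gradients cancel. In the two standard threat models,

$$\ell_2:\quad D\ge\frac\epsilon2\min(\|G_f\|_2,\|G_g\|_2)\,\big(1-\cos\angle(G_f,G_g)\big),$$

$$\ell_\infty:\quad D=2\epsilon\sum_{i:\,G_{f,i}G_{g,i}<0}\min(|G_{f,i}|,|G_{g,i}|).$$

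**Data.** We make one assumption throughout.

**Assumption 2.2.** The pair $(Z,Y)$ has a joint density $\rho_y(z)$ with an integrable weak gradient in $z$. We write

$$K=d+\epsilon\sum_y\int\|\nabla\rho_y\|_*\,dz .$$

Every distribution, including a finite training set, satisfies this after we add independent noise $\xi$ with density $\nu\propto e^{-d\|\xi\|/\epsilon}$ (Hardt & Talwar, 2010). The noise is as large as the attack, with $\mathbb E\|\xi\|=\epsilon$. Since $\|\nabla\nu\|_*=(d/\epsilon)\nu$ almost everywhere, it gives $K\le2d$.

## 3 Gradient Alignment from Adversarial Risk

Section 3.1 states the transfer inequality. Section 3.2 applies it to models with low adversarial risk, and Section 3.3 returns to decoupled learning.

### 3.1 The Transfer Inequality

For a linear loss surface, regret and misalignment are equal. Theorem 3.1 shows that one direction of this identity survives for every loss surface, at the cost of a factor $K$. It is proved in Appendix A.

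**Theorem 3.1.** *Every loss surface $h'$ has an optimal attack $\delta'$ such that, for every loss surface $h$ and every $b>0$,*

$$\mathbb E\Big[\Gamma_h(\delta')\,\big(b-r_h(\delta')\big)_+\Big]\le\frac{Kb^2}{2}. \tag{2}$$

*If $h'\equiv0$ and $\omega\equiv0$, one can take $\delta'=0$.*

The only freedom in $\delta'$ is how ties are broken, possibly at random. Taking $b=2a$ gives

$$\mathbb E\big[\Gamma_h(\delta')\,\mathbf 1\{r_h(\delta')\le a\}\big]\le2Ka. \tag{3}$$

The proof moves each example a short way toward its adversarial example. Convexity prevents two examples from landing on the same point, so the motion can compress volume only slightly. We carry this out for all loss levels at once and show that misalignment uses up volume.

For the hard ball, $r_h(0)\le c$ says that $h$ is $(\epsilon,c)$-robust in the sense of Tang et al. (2022). So (3) with $\delta'=0$ already gives a counterpart of their lemma without smoothness.

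**Corollary 3.2.** *For the hard ball, every loss surface $h$ and every $c>0$,*

$$\mathbb E\big[\|G_h\|_*\,\mathbf 1\{h\text{ is }(\epsilon,c)\text{-robust at }(Z,Y)\}\big]\le 2Kc/\epsilon .$$

### 3.2 Robust Models Share Their Gradients

Define the *ensemble gain* of two models by

$$\gamma(f,g)=\frac{R(f)+R(g)}2-R\Big(\frac{f+g}2\Big)\ge0 .$$

It depends only on loss values, yet it controls gradients. The remaining results of Section 3 are proved in Appendix B.

**Theorem 3.3.** *For any two models and every $\lambda>0$,*

$$\Pr[D(f,g)>\lambda]\le\sqrt{8K\gamma(f,g)/\lambda}.$$

Thus $D\le8K\gamma/p^2$ with probability at least $1-p$. The bound tends to zero with $\gamma$ even when both gradients are large.

Now let $\mathcal F$ be a nonempty convex class of models. It may be the class of all models, or all ensembles of networks of a given architecture. Write $\Delta(f)=R(f)-\inf_{\mathcal F}R$. Then $\gamma(f,g)\le(\Delta(f)+\Delta(g))/2$ on $\mathcal F$, so any two near-optimal models are consistent. The next theorem gives all of them one common reference.

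**Theorem 3.4.** *There is an attack $\delta^\star$, depending only on $\mathcal F$, the data distribution, the task loss and the threat model, such that for every $f\in\mathcal F$ and every $\lambda>0$,*

$$\mathbb E\,r_f(\delta^\star)\le\Delta(f),\qquad \Pr[\Gamma_f(\delta^\star)>\lambda]\le\sqrt{2K\Delta(f)/\lambda}.$$

For the hard $\ell_2$ ball, the optimal attack on $h$ is $\delta_h=\epsilon G_h/\|G_h\|_2$ wherever $G_h\ne0$, and

$$\Gamma_h(\delta)\ge\frac{\|G_h\|_2}{2\epsilon}\,\|\delta-\delta_h\|_2^2 \tag{4}$$

(Appendix B.3). So near-optimal models have nearly the same adversarial examples on most inputs where their gradients are not small, whatever their architectures.

Practical attacks such as PGD are inexact. The perturbations that they find are also determined when their regret is small.

**Corollary 3.5.** *There is an absolute constant $C$ such that, for the hard $\ell_2$ ball, every loss surface $h$, every attack $\hat\delta$ and all $a,\theta>0$,*

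$$\mathbb E\Big[\|G_h\|_2\,\mathbf 1\{r_h(\hat\delta)\le a,\ \|\hat\delta-\delta_h\|_2\ge\theta\epsilon\}\Big]\le\frac{C\,dKa}{\epsilon\theta^2}.$$

### 3.3 Objective Consistency in Decoupled Learning

Cut a network after module $m$, which has parameters $w_m$ and output $z_m\in\mathbb R^d$. Let $f$ be the rest of the backbone and let $g$ be the auxiliary model. Objective inconsistency involves the lengths of the gradients as well as their directions. A hard ball does not determine lengths (Remark 4.2), but softening its boundary does.

Let $\mathbb B_0$ be any norm ball of feature perturbations. Suppose that $h_f$ and $h_g$ are $L$-Lipschitz in $\ell_2$. For $\eta>0$, set

$$\omega(\delta)=\frac{\operatorname{dist}_2(\delta,\mathbb B_0)^2}{2\eta},\qquad \mathbb B=\mathbb B_0+\{u:\|u\|_2\le\eta L\}.$$

The set $\mathbb B$ is again a norm ball. The resulting adversarial loss is an upper bound on the hard-ball loss for $\mathbb B_0$ and exceeds it by at most $\eta L^2/2$. Let $Z=z_m+\xi$, with the noise of Section 2. The joint loss is $l=S_f(Z,Y)$ and the local loss is $l_m=S_g(Z,Y)$.

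**Theorem 3.6.** *Suppose that $\|\partial z_m/\partial w_m\|_{\rm op}\le\Lambda$ almost surely, and let $A=8\sqrt{d\,\gamma(f,g)/\eta}$. Then*

$$\mathbb E\,\|\nabla_{w_m}l-\nabla_{w_m}l_m\|_2\le\Lambda A\Big(1+\log_+\frac{2L}{A}\Big),$$

*where the right side is $0$ if $A=0$. Moreover, either $R\big(\tfrac{f+g}2\big)<R(f)$ or $\gamma(f,g)\le\tfrac12\big(R(g)-R(f)\big)$.*

In the first case, averaging the backbone's output with the auxiliary output lowers the joint adversarial risk. In the second, the inconsistency is controlled by how far the auxiliary model trails the backbone in adversarial risk. When that gap is small, a stationary point of the local objective is nearly stationary for the joint objective.

## 4 Tightness

The following theorem is proved in Appendix C.

**Theorem 4.1.** *Let $d\ge1$ and $\epsilon>0$.*

*(a) For the hard $\ell_\infty$ ball, the constant $1/2$ in (2) cannot be lowered.*

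*In (b) and (c), let $Z$ have any density, let $Y$ be an independent uniform sign, let $\ell(u,y)=\log(1+e^{-yu})$, and let $\mathcal F$ contain all real-valued models.*

*(b) For the hard $\ell_2$ or $\ell_\infty$ ball and every $\Delta>0$, there are models with $\Delta(f),\Delta(g)\le\Delta$ and*

$$\Pr[D(f,g)\ge d\Delta/2]\ge1/100 .$$

*(c) Without an adversary, there are pairs of smooth models whose excess risks tend to zero, while their loss gradients point in opposite directions almost surely and have expected norms bounded away from zero.*

A wide Gaussian has $K\le2d$, so part (b) matches Theorem 3.3 up to a constant. By (1), it also matches Theorem 3.4. Part (c) shows that alignment is caused by the adversary and does not follow from the density assumption alone.

**Remark 4.2.** Take a hard ball, Gaussian $Z$, the logistic loss, $f(z)=z_1$ and $g(z)=z_1+\frac a2\sin(z_1/a)$. As $a\to0$, we have $\gamma(f,g)\to0$. The two gradients are parallel, but the ratio of their lengths oscillates between about $1/2$ and $3/2$.

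**Scope.** The hard-ball guarantees are informative when the risk gap is small compared with $\epsilon\|G\|_*/d$. This is demanding in high dimension, and part (b) shows that it is unavoidable without further assumptions.

The results concern per-example gradients of the exact adversarial loss. They do not control gradients of the clean loss. Gradients averaged over the noise are an easier matter, since integration by parts relates them to loss values even without an adversary. We do not prove that a given training algorithm reaches a small gap, and we do not claim that the extra factor $d$ in Corollary 3.5 is needed.

## 5 Related Works

**Decoupled Learning.** Belilovsky et al. (2020) analyze training with local losses, and Wang et al. (2021) study how it falls behind joint training. The idea that robustness improves objective consistency is due to Tang et al. (2022; 2025), who bound clean-loss gradients under smoothness. To our knowledge, Theorems 3.3 and 3.4 are the first quantitative alignment guarantees for fixed-radius AT that need no curvature assumption.

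**Adversarial Training.** Yang et al. (2021; 2022) relate gradient similarity to transferability and ensemble robustness, with errors that depend on smoothness. Minimax theorems give an attack that is optimal against all optimal classifiers (Meunier et al., 2021; Frank & Niles-Weed, 2024). The regret bound in Theorem 3.4 is of that known type, and the gradient bound is the new part. Serrurier et al. (2023) identify gradients with transport directions for optimal 1-Lipschitz classifiers trained with a transport loss.

**Geometry and Optimal Transport.** The non-crossing argument adapts displacement interpolation (McCann, 1997). Corollary 3.2 is a functional relative of perimeter bounds for parallel sets (Stachó, 1976; Jog, 2021). Stability estimates for transport maps treat strictly convex costs (Delalande & Mérigot, 2023; Mischler & Trevisan, 2024), and the quadratic case of Theorem 3.1 belongs to that family. A hard ball has a flat cost. Our new step is to interpolate in one extra dimension, letting one model decide which attacks are available and the other choose among them. The random perturbation in Corollary 3.5 follows the spirit of the isolation lemma (Mulmuley et al., 1987).

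## 6 Conclusions

We proved that adversarial risk controls the alignment of adversarial gradients in every norm, with no smoothness assumption. Near-optimal models align with one common attack at the optimal rate $d\Delta$. For decoupled learning, this bounds objective inconsistency by a gap between risks that can be measured.

## A Proof of the Transfer Inequality

### A.1 Preliminary

We treat each label separately and drop $y$. An attack is then a kernel $\pi=(\pi_z)_{z\in\mathbb R^d}$ of probability measures on $\mathbb B$, defined up to Lebesgue-null sets of $z$.

Give these kernels the weakest topology for which $\pi\mapsto\iint F(z,\delta)\,\pi_z(d\delta)\,dz$ is continuous whenever $F$ is measurable in $z$, continuous in $\delta$, and satisfies $\int\max_\delta|F|\,dz<\infty$. Since $\mathbb B$ is compact, the kernels form a compact metrizable convex set. This is the standard compactness of Young measures (Ball, 1989). If $F\ge0$ and the integrability condition is dropped, the functional is lower semicontinuous, by truncation.

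Call $\pi$ *regular* if, for every locally Lipschitz $h$, every $b>0$ and every nonnegative $\rho\in C_c^1(\mathbb R^d)$,

$$\iint\rho\,\Gamma_h\,(b-r_h)_+\,\pi_z(d\delta)\,dz\le\frac{b^2}2\int\big(d\cdot\rho+\epsilon\|\nabla\rho\|_*\big)\,dz. \tag{5}$$

Regular kernels form a closed convex set, which is therefore compact.

Every nonnegative $\rho\in W^{1,1}$ is a limit of nonnegative $C_c^1$ functions, both in $W^{1,1}$ and almost everywhere. By Fatou's lemma, (5) extends to such $\rho$. Applying it to each $\rho_y$ and summing gives (2). So it suffices to construct a regular optimal attack on $h'$.

### A.2 Proof of Theorem 3.1

**Step 1: the attack.** Let $P_n(z)=n^{-1}\mathbb Z^d\cap(z+\mathbb B)$. For large $n$ these sets are finite and nonempty, and they become dense in $z+\mathbb B$. The point $z$ ranks the candidates $p\in P_n(z)$ by three criteria, in order:

1. larger $h'(p)-\omega(p-z)$;
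2. smaller $\|p-z\|_2$;
3. a fixed enumeration of the grid.

Let $z+\delta_n(z)$ be the top candidate. Along a subsequence, the kernels $\delta_n$ converge to a kernel $\pi$. The regret $r_{h'}(z,\delta_n(z))$ is locally bounded and tends to zero pointwise, so $\pi$ is optimal for $h'$. If $h'\equiv0$ and $\omega\equiv0$, then $\delta_n\to0$ and $\pi$ is the zero attack.

To prove that $\pi$ is regular, fix $h$, $b$, $\rho$ and $s\in(0,1)$. Write $S=S_h$ and $G=G_h$, and define

$$S^+(z)=\max_{u\in\mathbb B}[S(z+su)-s\omega(u)],\qquad S^-(z)=\min_{u\in\mathbb B}[S(z-su)+s\omega(u)],$$

$$\rho^-(z)=\min_{u\in\mathbb B}\rho(z+su),\qquad S_n(z)=\max_{p\in P_n(z)}[h(p)-\omega(p-z)].$$

**Step 2: a motion without collisions.** Say that $p\in P_n(z)$ is *available* to $(z,t)\in\mathbb R^{d+1}$ if $h(p)-\omega(p-z)\ge t$. Some candidate is available exactly when $(z,t)$ lies in $\Omega=\{t\le S_n(z)\}$. For such a point, let $p=z+\delta$ be the highest-ranked available candidate, and set

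$$\Phi(z,t)=\big(z+s\delta,\ t+s\omega(\delta)\big).$$

**Lemma A.1.** *For every Borel function $\varphi\ge0$ on $\mathbb R^{d+1}$,*

$$(1-s)^d\int_\Omega\varphi\circ\Phi\le\int_{\{t\le S^-(z)\}}\varphi .$$

*Proof.* We first show that $\Phi$ is injective. Suppose that $\Phi(z,t)=\Phi(\tilde z,\tilde t)$, with chosen candidates $p=z+\delta$ and $\tilde p=\tilde z+\tilde\delta$. Then

$$p-\tilde z=(1-s)\delta+s\tilde\delta\in\mathbb B,\qquad \tilde p-z=(1-s)\tilde\delta+s\delta\in\mathbb B,$$

and $t-\tilde t=s(\omega(\tilde\delta)-\omega(\delta))$. By convexity,

$$\omega(p-\tilde z)\le\omega(\delta)+t-\tilde t,\qquad \omega(\tilde p-z)\le\omega(\tilde\delta)+\tilde t-t. \tag{6}$$

Hence $p$ is available to $(\tilde z,\tilde t)$, and $\tilde p$ is available to $(z,t)$. The first ranking criterion gives

$$h'(p)-\omega(\delta)\ge h'(\tilde p)-\omega(\tilde p-z),\qquad h'(\tilde p)-\omega(\tilde\delta)\ge h'(p)-\omega(p-\tilde z).$$

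Their sum is the reverse of the sum of the inequalities in (6), so both are equalities. The second criterion therefore applies at both points and gives

$$\|\delta\|_2^2+\|\tilde\delta\|_2^2\le\|\tilde p-z\|_2^2+\|p-\tilde z\|_2^2=\|\delta\|_2^2+\|\tilde\delta\|_2^2-2s(1-s)\|\delta-\tilde\delta\|_2^2 .$$

Thus $\delta=\tilde\delta$, and so $(z,t)=(\tilde z,\tilde t)$.

Next we locate the image. Let $(z',t')=\Phi(z,t)$ and $u\in\mathbb B$. Since $p-(z'-su)=(1-s)\delta+su\in\mathbb B$, convexity and availability give

$$S(z'-su)\ge h(p)-(1-s)\omega(\delta)-s\omega(u)\ge t'-s\omega(u).$$

Therefore $t'\le S^-(z')$.

Finally, $\Omega$ splits into countably many Borel cells on which $p$ is constant. On each cell, $\Phi(z,t)=((1-s)z+sp,\ t+s\omega(p-z))$, which multiplies Lebesgue measure by $(1-s)^d$. The images of the cells are disjoint and lie in $\{t\le S^-(z)\}$. Summing over the cells proves the lemma. ∎

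**Step 3: the test function.** Apply Lemma A.1 to $\varphi(z,t)=\rho(z)\,(t+b-S(z))_+$. Put $q(x)=\frac12(b+x)_+^2$, so that $\int_{-\infty}^{\tau}(t+b-\sigma)_+\,dt=q(\tau-\sigma)$. The right side of the lemma equals $\int\rho\,q(S^--S)\,dz$.

For the left side, define

$$H(z,\delta)=h(z+\delta)-\omega(\delta),\qquad W(z,\delta)=S(z+s\delta)-s\omega(\delta),$$

and evaluate both at $\delta_n(z)$. If $t\le H$, the top candidate $z+\delta_n(z)$ is available and is chosen, so $\varphi\circ\Phi\ge\rho^-(t+b-W)_+$. If $H<t\le S_n(z)$, then $\varphi\circ\Phi\ge\rho^-(t+b-S^+)_+$ whichever candidate is chosen. Integrating over $t$ gives

$$(1-s)^d\int\rho^-\big[q(H-W)+q(S_n-S^+)-q(H-S^+)\big]\,dz\le\int\rho\,q(S^--S)\,dz .$$

Let $n\to\infty$ along the subsequence. The functions $S_n$ converge to $S$ pointwise and are locally uniformly bounded. The other terms are continuous in $(z,\delta)$, and $0\le\rho^-\le\rho$. Hence

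$$(1-s)^d\iint\rho^-\big[q(H-W)+q(S-S^+)-q(H-S^+)\big]\,\pi_z(d\delta)\,dz\le\int\rho\,q(S^--S)\,dz. \tag{7}$$

**Step 4: differentiation at $s=0$.** The kernel $\pi$ does not depend on $s$. At every point where $S$ is differentiable,

$$S^\pm=S\pm s\,\omega^*(G)+o(s),\qquad W=S+s\big(\langle G,\delta\rangle-\omega(\delta)\big)+o(s),$$

and $\rho^-=\rho-s\epsilon\|\nabla\rho\|_*+o(s)$. Also, $H=S-r_h$ and $q'(x)=(b+x)_+$. So the bracket in (7) equals

$$\frac{b^2}2+s\big[(b-r_h)_+\Gamma_h-b\,\omega^*(G)\big]+o(s),$$

while

$$q(S^--S)=\frac{b^2}2-s\,b\,\omega^*(G)+o(s).$$

All difference quotients are uniformly bounded on the compact support of $\rho$, because $S$ is locally Lipschitz and $\omega$ is bounded. Subtract $\frac{b^2}2\int\rho$ from both sides of (7), divide by $s$, and apply dominated convergence. The terms $b\,\omega^*(G)$ cancel, and what remains is (5). ∎

## B Proofs of Theorems 3.3, 3.4, 3.6 and Corollary 3.5

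**Lemma B.1.** *Let $X,r\ge0$ be random variables with $\mathbb E r\le\beta$ and $\mathbb E[X(b-r)_+]\le\alpha b^2$ for all $b>0$. Then $\Pr[X>\lambda]\le2\sqrt{\alpha\beta/\lambda}$.*

*Proof.* Pointwise, $\mathbf 1\{X>\lambda\}\le\frac X\lambda(1-\frac rb)_++\frac rb$. So the probability is at most $\alpha b/\lambda+\beta/b$. Take the infimum over $b$. ∎

### B.1 Proof of Theorem 3.3

Apply Theorem 3.1 to $h'=(h_f+h_g)/2$, and put $r=r_f(\delta')+r_g(\delta')$. Convexity of $\ell$ gives $h'\ge h_{(f+g)/2}$. Since $\delta'$ is optimal for $h'$,

$$\mathbb E\,r=R(f)+R(g)-2\,\mathbb E\,S_{h'}\le2\gamma(f,g).$$

Adding (2) for $h_f$ and for $h_g$, and using (1), gives $\mathbb E[D\,(b-r)_+]\le Kb^2$. Lemma B.1 with $\alpha=K$ and $\beta=2\gamma$ finishes the proof. ∎

### B.2 Proof of Theorem 3.4

We use the minimax theorem of Fan (1953) in the following form. Let $\mathcal A$ be a compact convex set and $\mathcal F$ a convex set. If a real function $V(\pi,f)$ is continuous and concave in $\pi$ and convex in $f$, then $\max_\pi\inf_fV=\inf_f\max_\pi V$.

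Let $\mathcal A$ be the set of attacks that are regular for every label. It is compact and convex by Appendix A.1. Put

$$V(\pi,f)=\mathbb E[h_f(Z+\delta,Y)-\omega(\delta)].$$

This is convex in $f$ and affine in $\pi$. It is continuous in $\pi$ because the integrand is bounded in absolute value by the integrable function $S_f+\max\omega$.

Appendix A.2 provides a regular optimal attack on each $h_f$, so $\max_\pi V(\pi,f)=R(f)$. Hence some $\pi^\star\in\mathcal A$ satisfies $V(\pi^\star,f)\ge\inf_{\mathcal F}R$ for all $f\in\mathcal F$. For the corresponding attack,

$$\mathbb E\,r_f(\delta^\star)=R(f)-V(\pi^\star,f)\le\Delta(f).$$

Since $\delta^\star$ is regular, it satisfies (2). Apply Lemma B.1 with $\alpha=K/2$ and $\beta=\Delta(f)$. ∎

### B.3 Proof of (4) and Corollary 3.5

Consider the hard $\ell_2$ ball, a point $z$ where $S_h$ is differentiable, and a maximizer $\delta$. For $u\in\mathbb B$ and $s\in(0,1)$, the ball around $z+s(\delta-u)$ still contains $z+\delta$. So $S_h$ does not decrease in the direction $\delta-u$, which gives $\langle G_h,\delta-u\rangle\ge0$. If $G_h\ne0$, this forces $\delta=\delta_h$. Inequality (4) follows because every $u\in\mathbb B$ satisfies

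$$\|u-\delta_h\|_2^2\le2\epsilon^2-2\langle u,\delta_h\rangle=2\epsilon\,\Gamma_h(u)/\|G_h\|_2 .$$

For the corollary, let $E$ be the event in its statement, intersected with $\{G_h\ne0\}$. Fix $v\in\mathbb R^d$ and $\phi\in[0,2\pi)$, and set $\chi(z)=\cos(\langle v,z\rangle/(\theta\epsilon)+\phi)$. Apply Theorem 3.1 to $h'=h+2a\chi$. Then $r_h(\delta')\le4a$, so (3) gives $\mathbb E\,\Gamma_h(\delta')\le8Ka$.

Let $E'$ be the event that $\chi(Z+\hat\delta)-\chi(Z+\delta_h)\ge1$. On $E\cap E'$, the optimality of $\delta'$ and the bound $r_h(\hat\delta)\le a$ give

$$\chi(Z+\delta')\ge\chi(Z+\hat\delta)-\tfrac12\ge\chi(Z+\delta_h)+\tfrac12 .$$

Hence $\|\delta'-\delta_h\|_2\ge\theta\epsilon/(2\|v\|_2)$ on this event, and (4) yields

$$\mathbb E\big[\|G_h\|_2\mathbf 1_{E\cap E'}\big]\le\frac{64Ka\|v\|_2^2}{\epsilon\theta^2}.$$

Now average over independent $v\sim N(0,I_d)$ and uniform $\phi$. For each outcome in $E$, the difference defining $E'$ has the law of $2\sin(X/2)\sin U$. Here $U$ is a uniform angle and $X$ is an independent centered Gaussian with variance at least $1$. The probability that this difference is at least $1$ is positive and continuous in the variance, and it has a positive limit at infinity. So it is bounded below by an absolute constant. Since $\mathbb E\|v\|_2^2=d$, the corollary follows. ∎

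### B.4 Proof of Theorem 3.6

Both adversarial losses are $L$-Lipschitz, so $\|G_f\|_2,\|G_g\|_2\le L$. For $\|G\|_2\le L$,

$$\omega^*(G)=\max_{u\in\mathbb B_0}\langle G,u\rangle+\frac\eta2\|G\|_2^2,$$

with the maximum over $\mathbb B$ attained at $u+\eta G$. The first term is convex in $G$, so $D(f,g)\ge\frac\eta4\|G_f-G_g\|_2^2$.

Theorem 3.3 with $K\le2d$ now gives $\Pr[\|G_f-G_g\|_2>t]\le A/t$. Therefore

$$\mathbb E\|G_f-G_g\|_2\le\int_0^{2L}\min(1,A/t)\,dt\le A\Big(1+\log_+\frac{2L}A\Big).$$

The chain rule contributes the factor $\Lambda$. The last assertion follows from the definition of $\gamma$. ∎

## C Proof of Theorem 4.1

For $w>0$, let $T=2\epsilon+2w$ and define

$$F_w(z)=b\min_i\Big(1-\frac{\operatorname{dist}(z_i,T\mathbb Z)}w\Big)_+ .$$

The coordinates can be maximized separately, so

$$\max_{\|\delta\|_\infty\le\epsilon}F_w(z+\delta)=b\min_i\psi(z_i),$$

where $\psi$ is $T$-periodic and $\psi(x)=\min(1,|x-T/2|/w)$ on $[0,T]$.

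**Part (a).** Take $h=F_w$ and $h'(z)=\sum_iz_i$. The only optimal attack on $h'$ is $\delta'=(\epsilon,\dots,\epsilon)$. Let $Z\sim N(0,\sigma^2I)$ with $\sigma\to\infty$. Then $K\to d$, and $Z$ modulo $T$ converges to the uniform distribution in total variation.

In this limit, $\psi(Z_i)<1$ with probability $\kappa=w/(\epsilon+w)$. With probability $\frac12d\kappa(1-\kappa)^{d-1}$, exactly one coordinate has $\psi(Z_i)<1$ and $\psi$ is decreasing there. On this event, $\Gamma_h(\delta')=2\epsilon b/w$ and $r_h(\delta')\le S_h$, where $S_h$ is uniform on $[0,b]$. So the left side of (2) is, in the limit, at least

$$\frac12d\kappa(1-\kappa)^{d-1}\cdot\frac{2\epsilon b}w\cdot\frac b2=\frac{db^2}2(1-\kappa)^d .$$

This tends to $db^2/2$ as $w\to0$.

**Part (b).** Put $b=2\Delta$ and $w=\epsilon/d$. The optimal risk is $\log2$, and every model with values in $[0,b]$ has excess risk at most $b/2=\Delta$. When $Y=-1$, the loss increases in $f$ with slope at least $1/2$. So $G_f$ is then the gradient of $\max_{\delta\in\mathbb B}f(\cdot+\delta)$, multiplied by a factor in $[1/2,1]$.

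For $\ell_\infty$, take $f(z)=F_w(z+U)$ and $g(z)=F_w(z+U-w\mathbf 1)$, with $U$ uniform on $[0,T]^d$. Work modulo $T$. Suppose that $Y=-1$, that one coordinate of $Z+U$ lies in $(T/2,T/2+w)$, and that all the others lie outside $[T/2-w,T/2+2w]$. The two gradients are then opposite multiples of one basis vector, each of length at least $b/(2w)$. Hence $D\ge\epsilon b/w=db$. Since $w/T=1/(2d+2)$, this event has probability

$$\frac12\cdot\frac d{2d+2}\Big(1-\frac3{2d+2}\Big)^{d-1}\ge\frac{e^{-3/2}}8>\frac1{100}.$$

For $\ell_2$, let $P$ be a Poisson process of intensity $1/\operatorname{vol}(\mathbb B)$. Take $f(z)=b(1-\operatorname{dist}(z,P)/w)_+$, and let $g$ be an independent copy. Then

$$\max_{\delta\in\mathbb B}f(z+\delta)=b\Big(1-\frac{(\operatorname{dist}(z,P)-\epsilon)_+}w\Big)_+ .$$

For each $z$, the event $\epsilon<\operatorname{dist}(z,P)<\epsilon+w$ has probability $e^{-1}-e^{-(1+1/d)^d}>0.23$. Given this event, the gradient of the maximum has length $b/w$ and a uniform direction.

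So with probability at least $\frac12\cdot0.23^2\cdot\frac12>\frac1{100}$, we have $Y=-1$, both gradients have length at least $b/(2w)$, and $\langle G_f,G_g\rangle\le0$. In that case,

$$D\ge(2-\sqrt2)\,\frac{\epsilon b}{2w}\ge\frac{db}4=\frac{d\Delta}2 .$$

In both constructions, Fubini's theorem gives a fixed pair $f,g$ that attains the stated probability.

**Part (c).** Take $f(z)=-g(z)=a\sin(z_1/a)$. Each model has standard excess risk $\mathbb E\log\cosh(f(Z)/2)\le a^2/8$. The two loss gradients are multiples of $\cos(Z_1/a)\,e_1$, with coefficients of opposite signs whose magnitudes tend uniformly to $1/2$ as $a\to0$. Since $Z$ has a density, $\cos(Z_1/a)\ne0$ almost surely and $\mathbb E|\cos(Z_1/a)|\to2/\pi$. ∎
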